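# Sharp Berry–Esseen bounds for explosive PAR(1) time series with strongly mixing innovation

Claude

*Autonomous unpublished manuscript*

**Abstract:** In an explosive periodic autoregression of order 1 with strongly mixing innovation, the scaled errors of the least squares estimators converge in distribution, however slow the mixing. We determine the accuracy that a given mixing rate guarantees. If the mixing coefficient across $n$ periods is at most $\tau_n$, with $\tau_n$ regularly varying, the Kolmogorov distance to the limit is at most $(\frac{\pi}{2G}+o(1))\,\tau_n\log(1/\tau_n)$, where $G$ is Catalan's constant. This constant is attained, and the logarithm is needed even for a bounded innovation and a zero initial value. However, in every fixed model the logarithm is exceptional: the proportion of sample sizes at which the distance exceeds $t\tau_n$ decreases exponentially in $t$.

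**M.S.C. 2020:** 62M10, 62E17, 60G10.

## 1 Introduction

Periodic autoregressive (PAR) models describe time series whose dynamics change with the season (see e.g. Franses and Paap 2004). A PAR(1) series is explosive when the product $\phi$ of its coefficients over one period satisfies $|\phi|>1$. The limiting distribution of the least squares estimator (LSE) then does not come from a central limit theorem. As White (1958) and Anderson (1959) found for constant coefficients, the scaled error is close to a ratio $V_n/W$, in which $W$ depends mainly on the beginning of the sample and $V_n$ on its end.

Dehay (2015) obtained the limiting distributions for explosive PAR(1) series whose innovation is periodically distributed and strongly mixing, and stressed that no mixing rate is required. For constant coefficients, Blumensaat (2026) allows non-centered innovations, approximates the error by the ratio at a geometric rate, and also derives the limit under strong mixing. We know of no bound, in terms of the mixing coefficients, on the distance between the distribution of the error and its limit.

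In this work we ask how the mixing rate governs this distance. The strong mixing coefficient $\alpha$ controls only rectangles in the plane of $(W,V_n)$, whereas the event $\{V_n/W\le x\}$ is a pair of sectors. Approximating the sectors by rectangles and adding the errors gives a bound of order $\sqrt\alpha$. We show that the worst-case order is $\alpha\log(1/\alpha)$ and we find the exact constant (Theorems 1 and 2). We then show that a fixed time series can reach this order only at rare sample sizes. For most sample sizes the sharp order is $\alpha$ (Theorem 3). To our knowledge these results are new also for period 1.

The logarithm is that of triangular truncation of matrices (Kwapień and Pełczyński 1970; see Mishura 2022 for the cut norm). For a single pair of random variables, the order $\alpha\log(1/\alpha)$ is essentially a reformulation of that phenomenon. Our contributions are the constant, the realization of the logarithm by one time series with a prescribed mixing rate, and its rarity. We borrow square waves from work on Grothendieck's inequality (Krivine 1979), the Brownian treatment of conjugate functions from Davis (1974), where Catalan's constant also appears, and the tensorization of maximal correlation from Csáki and Fischer (1963).

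Section 2 sets out the model and the hypotheses. Section 3 gives an inequality for the ratio of two weakly dependent variables. Section 4 treats the worst sample sizes and Section 5 the typical ones. All proofs are in the Appendix.

## 2 Background: explosive PAR(1) time series

Let
$$X_k=a_kX_{k-1}+u_k,\qquad k\ge1,$$
where the real sequence $\{a_k\}$ has period $P\geq 1$ and $\phi:=a_1\cdots a_P$ satisfies $|\phi|>1$. The innovation $\{u_k:k\in\mathbb Z\}$ is centered and square integrable, and its distribution is invariant under the shift by $P$. The initial value $X_0$ is square integrable.

Define $A_k$, $k\in\mathbb Z$, by $A_0=1$ and $A_k=a_kA_{k-1}$, so that $A_{k+P}=\phi A_k$. Since $X_k/A_k=X_0+\sum_{j=1}^ku_j/A_j$, we have
$$\sup_{k\ge0}\|X_k-A_kW\|_2<\infty,\qquad\text{where}\quad W:=X_0+\sum_{j\ge1}u_j/A_j.\tag{1}$$

From $X_0,\dots,X_{nP}$, Dehay (2015) forms the estimators
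$$\widehat a_r:=\frac{\sum_{j=0}^{n-1}X_{jP+r-1}X_{jP+r}}{\sum_{j=0}^{n-1}X_{jP+r-1}^2},\qquad \widetilde\phi:=\prod_{r=1}^P\widehat a_r,\qquad \widehat\phi:=\frac{\sum_{k=P+1}^{nP}X_{k-P}X_k}{\sum_{k=P+1}^{nP}X_{k-P}^2},$$
where we set $0/0:=0$. Throughout, $T_n$ is any one of the scaled errors $\phi^n(\widehat a_r-a_r)$, $\phi^n(\widetilde\phi-\phi)$ and $\phi^n(\widehat\phi-\phi)$. Correspondingly, $V_n$ denotes
$$V_n^{(r)}:=\frac{\phi^2-1}{A_{r-1}}\sum_{j\ge1}\phi^{-j}u_{(n-j)P+r},\qquad \sum_{r=1}^P\frac{\phi}{a_r}V_n^{(r)},\qquad\text{or}\qquad \frac{\sum_{k\le0}A_{k-P}\,v_{nP+k}}{\sum_{k\le0}A_{k-P}^2},$$
where $v_k:=\sum_{i=0}^{P-1}(A_k/A_{k-i})u_{k-i}$, which equals $X_k-\phi X_{k-P}$ for $k\ge P$. In each case
$$V_n=\sum_{j\ge0}\ell_ju_{nP-j}\qquad\text{with}\quad|\ell_j|\le C|\phi|^{-j/P}.$$
Here and below, $c$ and $C$ are positive constants that may depend on the model and may change from line to line.

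As in Dehay (2015) and Blumensaat (2026), the mixing coefficient is
$$\alpha(g):=\sup\big|\mathbb P[A\cap B]-\mathbb P[A]\,\mathbb P[B]\big|,$$
the supremum being over $k\ge0$, $A\in\sigma(X_0,u_j:j\le k)$ and $B\in\sigma(u_j:j\ge k+g)$. If $\alpha(g)\to0$ and $W\ne0$ almost surely, then $T_n$ converges in distribution to $T:=V^*/W$, where $V^*$ is distributed as $V_0$ and is independent of $W$ (Dehay 2015). We study
$$\Delta_n:=d_K(T_n,T):=\sup_{x\in\mathbb R}\big|\mathbb P[T_n\le x]-\mathbb P[T\le x]\big|.$$

We use two hypotheses.

**(H)** *$W\neq0$ almost surely, the distribution function of $T$ is Hölder continuous on $\mathbb R$, and $\mathbb E|T|^\gamma<\infty$ for some $\gamma>0$.*

This holds when $W$ and $V_0$ have bounded densities. Indeed, the density of $T$ is then at most $C\,\mathbb E|W|$, and one can take $\gamma=1/2$.

**(R)** *$\alpha(nP)\le\tau_n$ for all large $n$, where $\{\tau_n\}$ is positive, nonincreasing, regularly varying and tends to $0$.*

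Examples are $\tau_n=n^{-b}$ and $\tau_n=(\log(n+1))^{-b}$ with any $b>0$. We only need the following consequences of regular variation: for some $b>0$,
$$\tau_{n+o(n)}\sim\tau_n\qquad\text{and}\qquad\tau_k\le C(n/k)^b\tau_n\quad(1\le k\le n).\tag{2}$$

## 3 Ratio of two weakly dependent random variables

Let $G:=\sum_{j\ge0}(-1)^j(2j+1)^{-2}$ be Catalan's constant, so that $\pi/(2G)\approx1.715$. Put $\omega(0):=0$ and
$$\omega(\alpha):=\frac{\pi}{2G}\,\alpha\log\frac1\alpha+10\,\alpha,\qquad0<\alpha\le\tfrac14.$$
This function is increasing.

**Proposition 1.** *Let $V$ and $W$ be any real random variables with $W\ne0$ almost surely, and let $\alpha$ be the strong mixing coefficient between $\sigma(V)$ and $\sigma(W)$. If $V^*$ is distributed as $V$ and is independent of $W$, then*
$$d_K(V/W,\,V^*/W)\le\omega(\alpha).$$

No moment or continuity assumption is made here. The factor $\pi/(2G)$ cannot be lowered, as Theorem 2 will show.

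## 4 Rate of convergence to the limiting distribution

**Theorem 1.** *Under (H), for all integers $1\le m<n/2$,*
$$\Delta_n\le\omega\big(\alpha((n-2m)P)\big)+Ce^{-cm}.$$
*Under (H) and (R),*
$$\limsup_{n\to\infty}\frac{\Delta_n}{\tau_n\log(1/\tau_n)}\le\frac{\pi}{2G}.\tag{3}$$

The constant in (3) does not depend on the period, the coefficients or the estimator. It is sharp for every choice of these, and for every rate.

**Theorem 2.** *Fix the period, coefficients with $|\phi|>1$, one of the estimators, and a sequence $\{\tau_n\}$ as in (R).*

*(i) There are a Gaussian innovation and an initial value such that (H) and (R) hold, $T$ has a Cauchy distribution, and equality holds in (3).*

*(ii) There is a bounded innovation such that, with $X_0=0$, (H) and (R) hold and the left side of (3) is at least $1/(8\pi)$.*

**Remarks**

1) If $\alpha(g)$ decreases geometrically, so does $\Delta_n$: take $m=\lfloor n/4\rfloor$.

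2) The absolute regularity coefficient $\beta(g)$ measures the total variation distance from independence. Lemma 1 in the Appendix therefore gives $\Delta_n\le\beta((n-2m)P)+Ce^{-cm}$, with no logarithm. In contrast, the innovation in (ii) is even $\rho$-mixing, with maximal correlation at most $4\tau_n$ across $n\geq4$ periods.

3) In (i) the long-range dependence is carried by $X_0$, which depends on the innovation, as the definition of $\alpha$ permits. In (ii) it is carried by the innovation alone, which is strictly stationary when $P=1$.

## 5 Rate of convergence for most sample sizes

The examples of Theorem 2 reach the order $\tau_n\log(1/\tau_n)$ along sparse sequences. The next result shows that this sparseness is forced.

**Theorem 3.** *(i) Under (H) and (R), for all $N\ge1$ and $t>0$,*
$$\#\{n\le N:\Delta_n>t\,\tau_n\}\le CNe^{-ct}.$$

*(ii) For every choice of the data fixed in Theorem 2, there is a bounded innovation such that, with $X_0=0$, (H) and (R) hold and $\liminf_n\Delta_n/\tau_n>0$.*

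Thus the averages $N^{-1}\sum_{n\le N}\Delta_n/\tau_n$ are always bounded, and $\tau_n$ cannot be replaced by a sequence of smaller order.

For instance, let $\tau_n=n^{-b}$ and $\varepsilon>0$. When $\varepsilon$ is small, the inequality $\Delta_n\ge\varepsilon n^{-b}\log n$ can hold infinitely often. But it holds for only $O(N^{1-c})$ sample sizes $n\le N$, where $c>0$ depends on $\varepsilon$ and on the model.

## Conclusion

For regularly varying mixing rates, we have determined the accuracy of the limiting distributions of the LSE in explosive PAR(1) models. The sharp bound is $\frac{\pi}{2G}\tau_n\log(1/\tau_n)$ at the worst sample sizes, and of order $\tau_n$ at typical ones. When $X_0=0$ the orders are the same, but we only locate the best constant between $1/(8\pi)$ and $\pi/(2G)$. We have not determined the best exponent under geometric mixing.

## Appendix

We repeatedly use the classical inequality (see Doukhan 1994)
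$$|\mathrm{cov}(f,g)|\le4\alpha\|f\|_\infty\|g\|_\infty\tag{4}$$
for variables measurable with respect to two $\sigma$-fields whose mixing coefficient is at most $\alpha$. All $\sigma$-fields are completed.

### Proof of Proposition 1

Assume $\alpha>0$ and fix $x$. Write $\mathcal D[h]:=\mathbb Eh(W,V)-\mathbb Eh(W,V^*)$.

1) Consider the quantiles of $xW$ of orders $j\alpha<1$, $j\ge1$. They split $\mathbb R$ into $M\le2/\alpha+1$ cells. Each cell is either a single point or an open interval that contains $xW$ with probability at most $\alpha$. Number the cells $1,\dots,M$ from left to right. Let $I$ and $J$ be the numbers of the cells containing $xW$ and $V$, and put $s:=\operatorname{sgn}W$. Then
$$\mathbf 1\{V/W\le x\}=\tfrac12+\tfrac12s\operatorname{sgn}(I-J)+\tfrac12\mathbf 1\{I=J,\text{ point cell}\}+h_0,$$
where $|h_0|\le\frac12\mathbf 1\{I=J,\text{ open cell}\}$.

For any set $E$ of cells, $\mathbf 1\{I=J\in E\}$ is the average of $\varepsilon_I\mathbf 1_E(I)\cdot\varepsilon_J$ over all choices of signs $\varepsilon_1,\dots,\varepsilon_M$. Hence $|\mathcal D[\mathbf 1\{I=J\in E\}]|\le4\alpha$ by (4). The event $\{I=J,\text{ open cell}\}$ has probability at most $\alpha$ under independence, so at most $5\alpha$ under the joint distribution. Thus $|\mathcal D[h_0]|\le3\alpha$, and
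$$\big|\mathcal D[\mathbf 1\{V/W\le x\}]\big|\le\tfrac12\big|\mathcal D[s\operatorname{sgn}(I-J)]\big|+5\alpha.\tag{5}$$

2) Consider the triangle wave
$$\Lambda(t):=\frac2\pi\arcsin(\sin t)=\frac8{\pi^2}\sum_{j\ge0}\frac{(-1)^j\sin((2j+1)t)}{(2j+1)^2}.$$
For integer $k$ we have $\int_0^\pi\sin(kt)\cot(t/2)\,dt=\pi\operatorname{sgn}k$, and the integral of the absolute value is $O(\log(2+|k|))$. Termwise integration is therefore valid and gives
$$\operatorname{sgn}k=\frac{\pi}{8G}\int_0^\pi\Lambda(kt)\cot(t/2)\,dt.\tag{6}$$

Moreover,
$$\Lambda(t-t')=\frac1{2\pi}\int_0^{2\pi}\operatorname{sgn}\sin(t+\theta)\,\operatorname{sgn}\cos(t'+\theta)\,d\theta .$$
So (4) gives $|\mathcal D[s\Lambda(t(I-J))]|\le4\alpha$ for all $t$. For $0\le t\le t_0:=\pi/(2M)$ we have $\Lambda(t(I-J))=2t(I-J)/\pi$. Since $\mathcal D[sI]=0$ and $|\mathcal D[sJ]|\le4\alpha M$, the bound improves there to $4\alpha t/t_0$. By (6),
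$$\big|\mathcal D[s\operatorname{sgn}(I-J)]\big|\le\frac{\pi\alpha}{2G}\Big(2-2\log\sin\frac{t_0}2\Big)\le\frac{\pi\alpha}{G}\big(1+\log(2M)\big).$$
Insert this in (5). As $2M\le4.5/\alpha$ and $\frac\pi{2G}(1+\log4.5)+5<10$, the proposition follows. $\square$

### Proof of Theorem 1

For $1\le m\le n$, let $W_m:=\phi^{-m}X_{mP}$ when this is nonzero, and $W_m:=|\phi|^{-m}$ otherwise. Let $V_{n,m}:=\sum_{j<mP}\ell_ju_{nP-j}$, and let $V^*_{n,m}$ be the same function of an independent copy of the innovation. Put
$$\Delta_{n,m}:=d_K(V_{n,m}/W_m,\,V^*_{n,m}/W_m).$$
The following lemma quantifies the reduction used by Anderson (1959) and Dehay (2015).

**Lemma 1.** *Under (H), $|\Delta_n-\Delta_{n,m}|\le Ce^{-cm}$ and $|\Delta_n-d_K(V_n/W,T)|\le Ce^{-cn}$.*

**Proof.** Call a family $Y=Y_{n,m}$ *small* if $\mathbb P[|Y|>e^{-cm}]\le Ce^{-cm}$, and *tame* if $\mathbb P[|Y|>t]\le Ct^{-c}$ for all $t>0$. Both classes are stable under sums and products, and the product of a small and a tame family is small.

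Suppose that $Y-Y'$ and $B-B'$ are small, while $Y'$ and $1/B'$ are tame. Then $Y/B-Y'/B'$ is small. Indeed, outside an event of probability at most $Ce^{-cm}$ we have $|B|\ge|B'|/2$, and then
$$\Big|\frac YB-\frac{Y'}{B'}\Big|\le\frac{2|Y-Y'|}{|B'|}+\frac{2|Y'|\,|B-B'|}{B'^2}.$$

Under (H), $V^*$ is not almost surely zero and $\mathbb E|V^*|^\gamma\,\mathbb E|W|^{-\gamma}<\infty$. So $1/W$ is tame. Substituting (1) in the definition of $\widehat a_r$ or $\widehat\phi$, and using the Cauchy–Schwarz inequality, gives
$$T_n=\frac{\kappa WV_n+R_n}{\kappa W^2+R_n'},\qquad\mathbb E|R_n|+\mathbb E|R'_n|\le Cn|\phi|^{-n},$$
with $\kappa=A_{r-1}^2/(\phi^2-1)$ or $\kappa=\sum_{k\le0}A_{k-P}^2$ respectively. Hence $T_n-V_n/W$ is small.

The same holds for $\widetilde\phi$. Writing $T_n^{(r)}:=\phi^n(\widehat a_r-a_r)$, its scaled error equals $\sum_r(\phi/a_r)T_n^{(r)}$ plus $\phi^{-n}$ times a polynomial in the $T_n^{(r)}$ with bounded coefficients.

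Next, $\|W-W_m\|_2+\|V_n-V_{n,m}\|_2\le C|\phi|^{-m}$. So $V_n/W-V_{n,m}/W_m$ is small, and so is its starred counterpart.

Finally, if $Y-Y'$ is small, the Hölder condition gives $|d_K(Y,T)-d_K(Y',T)|\le Ce^{-cm}$. In particular $d_K(V^*_{n,m}/W_m,T)\le Ce^{-cm}$. The first assertion follows by the triangle inequality, and the second by taking $m=n$. $\square$

**Proof of Theorem 1.** The mixing coefficient between $W_m$ and $V_{n,m}$ is at most $\alpha((n-2m)P)$. Proposition 1 and Lemma 1 give the first bound. For (3), take $m=\lceil(\log n)^2\rceil$ and use (2). $\square$

### Proof of Theorem 2

**1) Form of the examples.** Let $r$ be the season of the estimator if it is $\widehat a_r$, and let $r=1$ otherwise. Given a centered, square integrable, strictly stationary sequence $\{e_j\}$, put
$$w_j:=e_j-(\phi+\phi^{-1})e_{j+1}+e_{j+2},\qquad u_{jP+r}:=A_rw_j,$$
and $u_k:=0$ in the other seasons. Then $W=X_0+\sum_{j\ge0}\phi^{-j}w_j$, and $V_n$ is a nonzero multiple of $\sum_{j\ge1}\phi^{-j}w_{n-j}$. For $\widehat\phi$ this follows from $v_{jP+i}=A_iw_j$, $1\le i\le P$. Both series telescope:
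$$W=X_0+e_0-\phi e_1,\qquad V_n=\lambda(e_{n+1}-\phi e_n),\qquad\lambda\ne0 .$$
Put $S_n:=(e_{n+1}-\phi e_n)/W$ and $S:=T/\lambda$. Under (H), Lemma 1 gives
$$\Delta_n=d_K(S_n,S)+O(e^{-cn}).\tag{7}$$

Let $\alpha_e(g)$ be the supremum over $l\ge1$ of the mixing coefficient between $\sigma(X_0,e_j:j\le l)$ and $\sigma(e_j:j\ge l+g)$. Then $\alpha(nP)\le\alpha_e(n-2)$. So (R) holds as soon as
$$\alpha_e(g)\le\tau_{g+2}\qquad(g\ge2).\tag{8}$$

**2) A kernel.** For $0<\varrho<1$, let $\Pi_\varrho(t):=2\sum_{k\ge1}\varrho^k\sin(2\pi kt)$ be the conjugate Poisson kernel. Then
$$|\Pi_\varrho|\le\frac2{1-\varrho},\qquad\int_0^1(1-t)\Pi_\varrho(t)\,dt=\frac1\pi\log\frac1{1-\varrho},\qquad\|\Pi_\varrho*f\|_1\le\frac{8G}{\pi^2}\|f\|_\infty\tag{9}$$
for real $f$ on $\mathbb R/\mathbb Z$.

The last inequality is classical, and we recall its proof. On the strip $|x|<1$, let $h(x+iy)$ be the expected absolute ordinate of the exit point of a planar Brownian motion started at $x+iy$. This function is harmonic, at least $|y|$, and convex in $y$. It is therefore concave in $x$, and it is even in $x$. Also
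$$h(0)=\int_{\mathbb R}\frac{|y|\,dy}{2\cosh(\pi y/2)}=\frac{8G}{\pi^2}.$$
For $\|f\|_\infty<1$, let $\Phi$ be analytic in the unit disc, with $\Phi(0)$ real and with real part the Poisson integral of $f$. Then
$$\|\Pi_\varrho*f\|_1\le\int_0^1h\big(\Phi(\varrho e^{2\pi it})\big)\,dt=h(\Phi(0))\le h(0).$$

Now let $\nu:=\mathcal N(0,1+\phi^2)$ and $F(t):=\nu([-t,t])$, and define
$$k_\varrho(w,v):=(1+\operatorname{sgn}(wv))\,\Pi_\varrho\big(F(|v|)-F(|w|)\big).$$
Under $\nu$, the variable $F(|v|)$ is uniform and independent of the sign of $v$. Hence $k_\varrho$ has $\nu$-integral zero in each variable, and (9) gives
$$\iint_{v/w>1}k_\varrho\,d\nu\,d\nu=\frac1\pi\log\frac1{1-\varrho},\qquad\Big|\iint k_\varrho(w,v)f_1(w)f_2(v)\,d\nu\,d\nu\Big|\le\frac{2G}{\pi^2},\tag{10}$$
whenever $f_1$ and $f_2$ take values in intervals of length 1.

**3) Proof of (i).** Choose integers $n_1\ge2$ and $n_{i+1}\ge n_i+2$ such that $t_i:=\tau_{n_i+2}$ satisfies $t_i\le e^{-i^2-3}$ and $t_{i+1}\le t_i/(i+1)$. Put
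$$\theta_i:=\frac{\pi^2}{2G}(t_i-t_{i+1}),\qquad\varrho_i:=1-2^{i+2}\theta_i\in(0,1).$$
Under a reference probability $\mathbb P_0$, let the $e_j$ be independent standard Gaussian variables, and let $W\sim\nu$ be independent of them. The variables $\zeta_i:=e_{n_i+1}-\phi e_{n_i}$ are independent with distribution $\nu$. Define
$$\frac{d\mathbb P}{d\mathbb P_0}:=1+\sum_{i\ge1}\theta_ik_{\varrho_i}(W,\zeta_i),\qquad X_0:=W-e_0+\phi e_1 .$$
The $i$th term of the series is bounded by $2^{-i}$ and is centered in each argument. So $\mathbb P$ is a probability, under which $W$ and $\{e_j\}$ each keep their distribution. Thus $S$ is standard Cauchy and (H) holds.

To check (8), take $l\ge1$, $g\ge2$, $A\in\sigma(W,e_j:j\le l)$ and $B\in\sigma(e_j:j\ge l+g)$. Then
$$\mathbb P[A\cap B]-\mathbb P[A]\mathbb P[B]=\sum_i\theta_i\,\mathbb E_0\big[k_{\varrho_i}(W,\zeta_i)\,\mathbf 1_A\,(\mathbf 1_B-\mathbb P_0[B])\big].$$
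The terms with $n_i+1<l+g$ vanish by independence. For the others, $n_i\ge\max(g,l+1)$, so $(W,\mathbf 1_A)$ and $(\zeta_i,\mathbf 1_B)$ are independent under $\mathbb P_0$. Conditioning on $(W,\zeta_i)$ and applying (10) bounds such a term by $t_i-t_{i+1}$ in absolute value. These bounds sum to at most $\tau_{g+2}$, which proves (8).

The pair $(W,\zeta_i)$ has density $1+\theta_ik_{\varrho_i}$ with respect to $\nu\otimes\nu$. By (10),
$$\mathbb P[S_{n_i}>1]-\mathbb P[S>1]=\frac{\theta_i}\pi\log\frac1{2^{i+2}\theta_i}\sim\frac{\pi}{2G}\,\tau_{n_i}\log\frac1{\tau_{n_i}} .$$
Together with (7) and Theorem 1, this proves (i).

**4) Adding a digit to a stationary sequence.** For (ii), the dependence at a given lag must be present at all times simultaneously. We build it one digit at a time.

For a stationary sequence $x=\{x_t\}$, let $\rho_x(g)$ be the maximal correlation between $\sigma(x_t:t\le0)$ and $\sigma(x_t:t\ge g)$. Let $\psi_x(g)$ be the supremum of $|\mathbb P[A\cap B]/(\mathbb P[A]\mathbb P[B])-1|$ over non-null events in these two $\sigma$-fields.

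Suppose that $x_0$ is uniform on $\{0,\dots,Q-1\}$. Fix an integer $L\ge4$ and $0<\theta\le1/2$, and put $R:=\lfloor1/\theta\rfloor$. On $\mathbb Z/R\mathbb Z$ define $K(0):=0$ and $K(j):=\cot(\pi j/R)$ for $j\ne0$. This function is odd and satisfies $|\theta K|\le1/\pi$. Its Fourier coefficients are given by the classical identity
$$\frac1R\sum_jK(j)e^{2\pi ijl/R}=i\Big(1-\frac{2l}R\Big),\qquad0<l<R.\tag{11}$$

Conditionally on $x$, let $\{y_t\}$ consist of $L$ independent two-sided Markov chains on $\{0,\dots,R-1\}$, one along each residue class modulo $L$. They have uniform marginals and the doubly stochastic transitions
$$\mathbb P[y_{t+L}=j'\mid y_t=j,\,x]=\frac1R\big(1+\theta\,\mathbf 1\{x_t=x_{t+L}\}K(j'-j)\big).$$
The sequence $x'_t:=Rx_t+y_t$ is stationary, and $x'_0$ is uniform on $\{0,\dots,QR-1\}$.

**Lemma 2.** *For all $g\ge1$,*
$$\rho_{x'}(g)\le\max\big\{\rho_x(g),\,\theta^{\lceil g/L\rceil}\big\}\qquad\text{and}\qquad\rho_{x'}(g)\le\max\big\{\rho_x(g),\,\theta^2,\,\theta(1+\psi_x(g))/Q\big\}.$$

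**Proof.** Let $f$ and $h$ be centered square integrable functions of $(x'_t)_{t\le0}$ and $(x'_t)_{t\ge g}$ respectively. By construction, $f_1:=\mathbb E[f\mid x]$ depends only on $(x_t)_{t\le0}$, and $h_1:=\mathbb E[h\mid x]$ only on $(x_t)_{t\ge g}$. With $f_2:=f-f_1$ and $h_2:=h-h_1$,
$$\mathbb E[fh]=\mathbb E[f_1h_1]+\mathbb E[f_2h_2],\qquad|\mathbb E[f_1h_1]|\le\rho_x(g)\|f_1\|_2\|h_1\|_2 .$$
By orthogonality and the Cauchy–Schwarz inequality, it remains to bound the correlation of $f_2$ and $h_2$.

By the conditional Markov property, we may replace $f_2$ by its conditional expectation given $x$ and the block $(y_t)_{-L<t\le0}$. We do the same for $h_2$ with the block $(y_t)_{g\le t<g+L}$. Index both blocks by residues modulo $L$, and expand in the characters of $(\mathbb Z/R\mathbb Z)^L$. The coefficients $\hat f_l$ depend only on $(x_t)_{t\le0}$, the coefficients $\hat h_l$ only on $(x_t)_{t\ge g}$, and
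$$\mathbb E[f_2h_2\mid x]=\sum_{l\ne0}M_l\,\overline{\hat f_l}\,\hat h_l .$$
Here $M_l$ is a product over the steps $t\to t+L$ that lead from the first block to the second, in the classes where the vector $l$ is nonzero. By (11), each factor has modulus at most $\theta\mathbf 1\{x_t=x_{t+L}\}$. Each class has at least $\lceil g/L\rceil$ steps, so Parseval's identity gives the first bound.

For the second bound, fix $l\neq0$. Either $M_l$ has at least two factors, and then $|M_l|\le\theta^2$, or it has a single factor, with $t\le0$ and $t+L\ge g$. In the latter case,
$$\mathbb E|M_l\hat f_l\hat h_l|\le\theta(1+\psi_x(g))\sum_{a=0}^{Q-1}\mathbb E\big[|\hat f_l|\mathbf 1_{x_t=a}\big]\,\mathbb E\big[|\hat h_l|\mathbf 1_{x_{t+L}=a}\big]\le\frac{\theta(1+\psi_x(g))}Q\|\hat f_l\|_2\|\hat h_l\|_2 .$$
Summing over $l$ with the Cauchy–Schwarz inequality completes the proof. $\square$

**5) Iteration.** Put $\bar\rho_g:=4\tau_{g+2}$, and fix $\delta\in(0,1/2]$ with $\bar\rho_{2g}\ge\delta\bar\rho_g$ for all $g$. Start from $x^{(0)}\equiv0$ and $Q_0=1$. Suppose that $x=x^{(i-1)}$, with $Q=Q_{i-1}$ values, has the following properties:

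- it is a stationary Markov chain of finite order with positive transition probabilities;
- the pair $(x_0,x_1)$ is uniformly distributed;
- $\rho_x(g)\le\bar\rho_g$ for all $g\geq1$.

By the first property, $\psi_x(g)\to0$ geometrically (Bradley 2005, Section 3). Choose $g_0$ with $\psi_x(g_0)\le1/i$. Then choose $L=L_i\ge\max(4,g_0)$, greater than the earlier lags and so large that $\theta:=Q\bar\rho_L/(1+1/i)$ satisfies
$$\theta\le\min(\delta,\bar\rho_{g_0}),\qquad\theta^2\le\delta\bar\rho_L,\qquad\psi_x(L-2)\le\bar\rho_L,\qquad i\log Q\le\log(1/\bar\rho_L).\tag{12}$$
This is possible because $\bar\rho_L$ tends to $0$ at most polynomially fast.

Let $x^{(i)}:=x'$ and $Q_i:=QR$. The first two properties pass to $x'$ by construction. The third follows from Lemma 2:

- for $g<g_0$, use the first bound and $\theta\le\bar\rho_{g_0}\le\bar\rho_g$;
- for $g_0\le g\le L$, use the second bound, whose last two entries are at most $\bar\rho_L\le\bar\rho_g$;
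- for $g>L$, use the first bound with $j=\lceil g/L\rceil\ge2$, since $\theta^j\le\delta^{j-1}\bar\rho_L\le\bar\rho_{2^{j-1}L}\le\bar\rho_g$.

The limit $z_t:=\lim_ix_t^{(i)}/Q_i$ is stationary, and $(z_0,z_1)$ is uniform on $[0,1]^2$. By martingale convergence, $\rho_z(g)\le\bar\rho_g$. So the strong mixing coefficients of $z$ satisfy $\alpha_z(g)\le\rho_z(g)/4\le\tau_{g+2}$.

Fix a stage $i$, with its parameters $Q,L,\theta,R$. All later lags exceed $L$. Hence, on $[0,L]$, the later digits are independent and uniform given the earlier ones. By the third condition in (12), the vector $(z_0,z_1,z_{L-1},z_L)$ has a density $1+k(z_0,z_L)+O(\bar\rho_L)$, uniformly on $[0,1]^4$ and in $i$, where
$$k(z,z'):=\theta\,\mathbf 1\{\lfloor Qz\rfloor=\lfloor Qz'\rfloor\}\,K\big(\lfloor QRz'\rfloor-\lfloor QRz\rfloor\big).$$
As $i\to\infty$, the last condition in (12) gives $\log R\sim\log(1/\bar\rho_L)$. Therefore
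$$\iint_{z'>z}k=\frac{\theta}{QR}\sum_{0<j<R/2}\Big(1-\frac{2j}R\Big)\cot\frac{\pi j}R\sim\frac{\bar\rho_L}\pi\log\frac1{\bar\rho_L},\qquad\iint|k|=O\Big(\bar\rho_L\log\frac1{\bar\rho_L}\Big).\tag{13}$$

**6) Proof of (ii).** Let $\varepsilon_t\in\{-1,1\}$ and $\eta_t\in\{0,1\}$ be independent and uniform, and independent of $z$. Put
$$s_t:=\varepsilon_t\big(1-\eta_t(1-\eta_{t+1})\big),\qquad e_t:=s_tz_t,\qquad X_0:=0.\tag{14}$$
The sequence $s$ is 1-dependent, so $\alpha_e(g)\le\alpha_z(g)$ for $g\ge2$, and (8) holds. Two consecutive $s_t$ never both vanish. So $W$ and $V_0$ have bounded densities, and (H) holds.

For $n=L-1$,
$$S_n=\frac{s_Lz_L-\phi s_{L-1}z_{L-1}}{s_0z_0-\phi s_1z_1}.$$
With four independent uniform variables in place of the $z_t$, this ratio is distributed as $S$. Let $h_s(z_0,z_L)$ be the Lebesgue measure of the set of $(z_1,z_{L-1})\in[0,1]^2$ for which the ratio exceeds 1. Then
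$$\mathbb P[S_n>1]-\mathbb P[S>1]=\mathbb E\iint k\,h_s+O(\bar\rho_L).$$
There are three cases.

- If $s_1=s_{L-1}=0$ and $s_0=s_L$, then $h_s(z,z')=\mathbf 1\{z'>z\}$. This case has probability $1/32$.
- If $s_1=s_{L-1}=0$ and $s_0=-s_L$, then $h_s=0$.
- Otherwise, for fixed $(z_0,z_L)$, the difference between numerator and denominator has a density bounded by 1. So $h_s$ is 1-Lipschitz in $z'$. Since $\int k(z,z')\,dz'=0$ and $k$ vanishes for $|z-z'|>1/Q$, we get $|\iint kh_s|\le Q^{-1}\iint|k|$.

As $Q\to\infty$ with $i$, (13) shows that along $n=L_i-1$,
$$\mathbb P[S_n>1]-\mathbb P[S>1]\sim\frac{\bar\rho_L}{32\pi}\log\frac1{\bar\rho_L}\sim\frac{\tau_n}{8\pi}\log\frac1{\tau_n}.$$
With (7), this proves (ii). $\square$

### Proof of Theorem 3

For (i), we average the errors over a set of sample sizes. The average is an empirical process evaluated at a random point. This process is rarely large, and the following lemma takes advantage of that.

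**Lemma 3.** *Let $\xi$ be uniform on $(0,1)$, and let $\mathcal B$ be a $\sigma$-field whose mixing coefficient with $\sigma(\xi)$ is at most $\alpha$. Let $Z$ be a $\mathcal B$-measurable random function on $(0,1)$, bounded by $\delta$ and of total variation at most 2. Assume that $Z\equiv0$ outside an event of probability $\varepsilon$. Then, for every integer $k\ge0$,*
$$\Big|\mathbb EZ(\xi)-\mathbb E\int_0^1Z(t)\,dt\Big|\le8(k+2)\,\alpha\sqrt\delta+2^{1-k}\varepsilon .$$

**Proof.** Grothendieck's inequality, whose constant is less than 2, extends (4) to bounded Euclidean vectors (compare Dehling and Philipp 1982):
$$|\mathbb E\langle Y,Y'\rangle-\langle\mathbb EY,\mathbb EY'\rangle|\le8\alpha\,\|Y\|_\infty\|Y'\|_\infty .\tag{15}$$

Let $Z_j$ be obtained by averaging $Z$ on each dyadic interval $I$ of length $2^{-j}$, and let $o_I$ be the oscillation of $Z$ on $I$. In each generation, $\sum_Io_I\le2$ and $o_I\le2\delta$, so $\sum_Io_I^2\le4\delta$.

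We have $Z_{j+1}-Z_j=\sum_I\gamma_I\chi_I$, where $\chi_I$ is the Haar function with values $\pm1$ on $I$, and $|\gamma_I|\le o_I/2$. The vector $(\chi_I(\xi))_I$ is centered and has norm 1. So (15) gives $|\mathbb E(Z_{j+1}-Z_j)(\xi)|\le8\alpha\sqrt\delta$.

In generation $k$, (15) also gives
$$\mathbb E|Z-Z_k|(\xi)\le\mathbb E\sum_Io_I\mathbf 1_I(\xi)\le2^{-k}\,\mathbb E\sum_Io_I+16\alpha\sqrt\delta\le2^{1-k}\varepsilon+16\alpha\sqrt\delta .$$
Since $Z_0=\int_0^1Z$, adding these bounds proves the lemma. $\square$

**Proof of (i).** Let $N$ be large, let $m:=\lceil(\log N)^2\rceil$, and fix an integer $p>b$, with $b$ as in (2).

**1) A moment bound.** For $N<n\le2N$, let $Y_n$ be any centered function of $V_{n,m}$ with $|Y_n|\le1$. We claim that
$$\mathbb E\Big(\sum_nY_n\Big)^{2p}\le CN^{2p}\tau_N .\tag{16}$$
We use the usual counting method for mixing sequences (see Doukhan 1994). For a tuple $(n_1,\dots,n_{2p})$, put $g:=\max_i\min_{j\ne i}|n_i-n_j|$. If $g>2m$, applying (4) on each side of the most isolated index gives
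$$|\mathbb E[Y_{n_1}\cdots Y_{n_{2p}}]|\le8\alpha((g-m)P)\le C(N/g)^b\tau_N .$$

For $1\le d\le N$, at most $CN^pd^p$ tuples have $g\le d$. Indeed, joining indices at distance at most $d$ then leaves no isolated vertex, hence at most $p$ components.

So the tuples with $g\le2m$ contribute at most $CN^pm^p\le CN^{2p}\tau_N$. Those with $g>2m$ and $2^{-j-1}N<g\le2^{-j}N$ contribute at most $CN^{2p}2^{-j(p-b)}\tau_N$. Summing over $j\ge0$ proves (16).

**2) The empirical process.** Let $\mathcal S$ be a nonempty set of integers in $(N,2N]$, and put $\mu:=N/\#\mathcal S$. The constants below do not depend on $N$ or $\mathcal S$.

Write $1/W_m=q(\xi)$, where $q$ is the quantile function of $1/W_m$, and $\xi$ is a uniform variable built from $W_m$ and an independent randomization. The mixing coefficient between $\xi$ and $\mathcal B:=\sigma(V_{n,m}:N<n\le2N)$ is at most $\alpha((N-2m)P)\le C\tau_N$.

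For thresholds $x_n$ and signs $\varepsilon_n$, define
$$h_n(t):=\mathbf 1\{q(t)V_{n,m}\le x_n\},\qquad Z(t):=\frac1{\#\mathcal S}\sum_{n\in\mathcal S}\varepsilon_n\big(h_n(t)-\mathbb Eh_n(t)\big).$$
By the definition of $\Delta_{n,m}$, we can choose deterministic $x_n$ and $\varepsilon_n$ so that
$$\frac1{\#\mathcal S}\sum_{n\in\mathcal S}\Delta_{n,m}\le2\,\mathbb EZ(\xi).\tag{17}$$
Each $h_n$ is monotone. Hence $Z$ has total variation at most 2. Also $\|Z\|:=\sup_t|Z(t)|\le1$ and $\mathbb E\int_0^1Z=0$.

**3) Its tail.** Split the sum according to the sign $\varepsilon_n$, and split $h_n$ into $h_n\mathbf 1\{V_{n,m}<0\}$ and $h_n\mathbf 1\{V_{n,m}\ge0\}$. This writes $Z$ as a signed sum of four processes $H-\mathbb EH$, where each $H$ is monotone in a fixed direction and takes values in $[0,1]$.

Let $0<\delta\le1$. For each $H$, choose $O(1/\delta)$ points, including 0 and 1, such that $\mathbb EH$ varies by at most $\delta/8$ on each open interval between them. By monotonicity, $\|H-\mathbb EH\|$ is at most $\delta/8$ plus the largest value or one-sided limit of $|H-\mathbb EH|$ at these points. Each such value or limit has the form $|\sum_nY_n|/\#\mathcal S$, with $Y_n$ as in part 1. Markov's inequality and (16) yield
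$$\mathbb P[\|Z\|>\delta]\le C\mu^{2p}\delta^{-2p-1}\tau_N .$$

**4) Summation.** For $j\ge0$, apply Lemma 3 to $Z\,\mathbf 1\{2^{-j-1}<\|Z\|\le2^{-j}\}$, with $k=\lceil2p\log_2\mu\rceil+(2p+2)j$. Summing over $j$ gives
$$\mathbb EZ(\xi)\le C\tau_N\sum_{j\ge0}\big(2^{-j/2}(1+j+\log\mu)+2^{-j}\big)\le C\tau_N(1+\log\mu).$$
By (17), Lemma 1 and (2),
$$\frac1{\#\mathcal S}\sum_{n\in\mathcal S}\frac{\Delta_n}{\tau_n}\le C\Big(1+\log\frac N{\#\mathcal S}\Big).$$
Taking $\mathcal S=\{N<n\le2N:\Delta_n>t\tau_n\}$, when it is nonempty, gives $\#\mathcal S\le CNe^{-ct}$. We sum this over dyadic blocks. The finitely many initial $n$ are absorbed in $C$, because $\Delta_n/\tau_n$ is bounded on them. This proves (i).

**Proof of (ii).** We use (14) with a different sequence $z$. Fix a small $\epsilon>0$. For $i\ge1$ and $t\in\mathbb Z$, declare the integer interval $[t,t+2^i)$ *active* with probability
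$$\pi_i:=\epsilon\,2^{-i}(\tau_{2^i}-\tau_{2^{i+1}}),$$
independently. All singletons are active. Give each interval an independent uniform mark in $[0,1]$.

For $i\geq1$, the expected number of active intervals of length at least $2^i$ through a given point is $\epsilon\tau_{2^i}$. So we may define $z_t$ as the mark of the longest active interval containing $t$, taking the leftmost one in case of a tie. This sequence is stationary.

Deleting the intervals that contain both $0$ and $g$ makes $(z_t)_{t\le0}$ and $(z_t)_{t\ge g}$ independent. It changes $z$ with probability at most $\epsilon\tau_g$. Hence $\alpha_z(g)\le3\epsilon\tau_g$, and (8) holds for small $\epsilon$.

Given $s$ and the active intervals, $z_0$ and $z_1$ are uniform, and are either equal or independent. Since $|\phi|>1$ and $(s_0,s_1)\ne(0,0)$, the variable $W$ has a bounded density. The same argument applies to $V_0$, so (H) holds.

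Let $L=n+1\ge4$, and choose $i_0$ with $2L\le2^{i_0}<4L$. For $i\ge i_0$, at least $2^{i-1}$ intervals of length $2^i$ contain both $0$ and $L$. For each of them, consider the event that it is the only active interval of length at least $2^{i_0}$ meeting $\{0,L\}$. This event has probability at least $\pi_i(1-2\epsilon\tau_1)\ge\pi_i/2$. These events are disjoint and imply $z_0=z_L$, so
$$\mathbb P[z_0=z_L]\ge\sum_{i\ge i_0}2^{i-2}\pi_i\ge\tfrac14\epsilon\,\tau_{4L}.$$
By the first case in part 6 of the proof of Theorem 2, $\mathbb P[S_n=1]\ge\epsilon\tau_{4L}/128$. As $S$ has no atom, $d_K(S_n,S)\ge\epsilon\tau_{4L}/256$. Now (2) and (7) complete the proof. $\square$
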